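# The cost of segments in the submodular secretary problem with limited memory and a large budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the segment framework for the monotone submodular secretary problem can be pushed when the cardinality constraint $k$ is large. In this framework the stream is cut into $k$ segments, and at most one item is selected from each. Hess and Sabato used it to obtain a 0.1933-competitive anytime algorithm with one evaluation per item. We call an algorithm *lean* if, like theirs, it stores hardly more items than it has so far been allowed to select. We prove that for large $k$, no lean algorithm in this framework has a ratio above 0.584, even with unlimited computation and evaluations. The unrestricted optimum is $1-1/e\approx0.632$. Our bound is nearly attained: with segments defined by random arrival times, we give a lean anytime algorithm that makes one evaluation per item and is 0.571-competitive for large $k$. If the segments are $b$ times longer and allow $b$ selections each, the best ratio of a lean algorithm for large $k$ is $1-1/e-\Theta(1/b)$, although such a quota blocks a $\Theta(1/\sqrt b)$ fraction of the optimal items.

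## 1 Introduction

In the Submodular Secretary Problem (Gupta et al., 2010; Bateni et al., 2013), $n$ items arrive in a random order, and each is accepted or rejected on arrival. At most $k$ may be accepted, and the goal is to maximize a monotone submodular function of the accepted set.

A standard approach is to cut the stream into $k$ segments and select at most one item from each. This keeps the selections at a steady pace, and it is forced whenever an application has a quota per period. Hess and Sabato (2017) developed this approach for long-running scenarios with limited resources. Their algorithm, CSS, is an anytime algorithm that evaluates one marginal contribution per item and stores only items that it has selected. It is 0.1933-competitive for every $k\ge2$.

In this work we ask what the best algorithm of this kind can achieve for large $k$. There are two sources of loss. Greedy selection loses a factor of $1-1/e$. In addition, optimal items collide, so that only a $1-1/e$ fraction of the segments contain one. If these losses multiplied, the answer would be about $0.4$. If they overlapped completely, it would be $1-1/e$. We show that neither is the case.

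**Our contribution.** We consider *lean* algorithms, which at any time hold at most slightly more items than they could have selected by then (see Section 2). The class contains CSS, and every segment algorithm that learns about the objective only through marginal contributions to its selected items. For large $k$ we prove the following.

- No lean algorithm that selects one item per segment has a ratio above $1-(1-1/e)e^{-(e-2)/(e-1)}+o(1)\approx 0.5838$.
- A ratio of $0.571$ is achievable under the resource constraints of Hess and Sabato, when segments are defined by random arrival times as in their Section 6.
- With a fixed quota of $b$ items in segments that are $b$ times longer, the best lean algorithm falls short of $1-1/e$ by between $1/(41b)$ and $1/b$.

Thus no fixed quota lets a lean algorithm reach $1-1/e$, but the loss is only of the order of the *square* of the fraction of optimal items that the quota blocks. Our algorithm posts a price that falls during each segment, and its analysis rests on a stand-alone selection problem, described in Section 5.1.

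**Structure of paper.** Section 2 defines the model and Section 3 states the results. Section 4 proves the impossibility bound. The algorithm is presented in Section 5 and analyzed in Section 6. Section 7 concludes, and Appendix A contains a deferred proof.

### Related work

Segment algorithms were given by Bateni et al. (2013), by Feldman et al. (2011), who obtained a ratio of 0.170, and by Hess and Sabato (2017). Fujii (2019) used them for non-monotone functions. To our knowledge, 0.1933 is the best previous guarantee with one selection per segment. The general tool of Hess and Sabato (their Theorem 5.3) certifies at most $(1-1/e)/2\approx0.316$ as $k\to\infty$, even if the best item of every segment is selected.

Without a quota per segment, Kesselheim and Tönnis (2017) obtained 0.238 in polynomial time. Agrawal et al. (2019) and Liu et al. (2021) approached $1-1/e$ using shortlists. Abdi et al. (2026) recently showed that $1/e$ is achievable for all $k$, and that the optimal ratio tends to $1-1/e$. Their algorithm for large $k$ makes $4n+1$ queries. Their impossibility bound of $1-1/e+o(1)$ is the strongest previous one that we know of for segment algorithms with large $k$.

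Several of our ingredients come from earlier work. Our hard function adds a saturation point to the hidden-set constructions of Nemhauser and Wolsey (1978) and McGregor and Vu (2019). The argument that a small memory never holds two hidden items follows Liu et al. (2021). Falling prices, and the split of a value into price and surplus, are standard for prophet secretary problems (Esfandiari et al., 2017; Ehsani et al., 2018). We use telescoping credits and a comparison with a run in which one item is deleted, both as in Abdi et al. (2026). The constant $g_b$ below is the correlation gap of a uniform matroid (Yan, 2011).

## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ items, and let $f:2^{\mathcal X}\to\mathbb R_+$ be monotone and submodular. Write $f_A(s):=f(A\cup\{s\})-f(A)$ and $x_+:=\max\{x,0\}$. Let OPT be a best set of at most $k$ items, and let $F^*:=f(\mathrm{OPT})$. We may assume that $f(\emptyset)=0$ and $F^*>0$. An algorithm has competitive ratio $\rho$ if its selected set $T$ satisfies $\mathbb E[f(T)]\ge\rho F^*$ for every $\mathcal X$ and $f$.

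As in Feldman et al. (2011), each item has an independent uniform arrival time in $[0,k)$. An algorithm that receives the items in a random order can generate these times on the fly from $n$ and $k$.

Fix an integer $b\ge1$. Throughout, $k$ is a multiple of $b$. The *segments* are the intervals $[ib,(i+1)b)$, and the *phase* of a time $t$ in such a segment is $(t-ib)/b$. A *$b$-segment algorithm* selects at most $b$ items from each segment.

An algorithm may evaluate $f$ only on sets of items that it holds, and it cannot recover an item that it has dropped. It is *lean* if at every time $t$ it holds at most $t+2b$ items, including the one that has just arrived. It may hold rejected items, and its other memory is unrestricted. Let $\rho_b(k)$ be the supremum of the competitive ratios of randomized lean $b$-segment algorithms.

Let $\mathrm{Poi}(z)$ denote a Poisson variable with mean $z$, and define
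$$g_b:=\frac{\mathbb E[\min\{\mathrm{Poi}(b),b\}]}{b}=1-\frac{e^{-b}b^b}{b!}.$$
By Stirling's inequalities, $1/(e\sqrt b)\le 1-g_b\le1/\sqrt{2\pi b}$.

## 3 Main results

**Theorem 3.1.** For every fixed $b$, as $k\to\infty$,
$$\rho_b(k)\le U_b+o(1),\qquad\text{where } U_b:=1-g_b\,e^{1/g_b-2}.$$
The bound also holds if every segment consists of exactly $bn/k$ items, and if the decision on a held item may be postponed to the end of its segment.

**Theorem 3.2.** Let $L_1:=0.571$, and let $L_b:=1-1/e-1/b$ for $b\ge2$. For every $b$ there are a lean $b$-segment algorithm and a constant $k_0$ such that for all $k\ge k_0$,
$$\mathbb E[f(T)]\ge L_b\cdot f(\mathrm{OPT}).$$
The algorithm evaluates one marginal contribution per item, with respect to its selected set. Apart from this set, it stores a constant number of values, where the constant depends only on $b$.

Given the arrival times, the algorithm uses neither $n$ nor $k$, so it is an anytime algorithm. To see this, let $t\in[k_0,k]$ be a multiple of $b$, and condition on the set of items that arrive before $t$. Their arrival times are independent and uniform in $[0,t)$. Hence the set selected by time $t$ is $L_b$-competitive with the best $t$ items seen so far.

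**Corollary 3.3.** For every fixed $b$ and all large enough $k$,
$$0.571\le\rho_1(k)\le0.584\qquad\text{and}\qquad \frac1{41b}\le 1-\frac1e-\rho_b(k)\le\frac1b .$$

*Proof.* We have $U_1=0.58384\ldots$. Applying $e^x\ge1+x+x^2/2$ to $x=(1-g_b)/g_b$ gives
$$1-U_b\ge\frac1e\Big(1+\frac{(1-g_b)^2}{2g_b}\Big)\ge\frac1e+\frac1{2e^3b}.$$
Since $2e^3<41$, the claims follow from the two theorems. ∎

## 4 A hard instance

The instance separates the two losses in time. At first the optimal items look like all the others, so the algorithm misses them and collects only what greedy selection guarantees. Later the other items become worthless, and the algorithm suffers from collisions among the remaining optimal items.

*Proof of Theorem 3.1.* Let $s:=2-1/g_b\in(0,1)$, $r:=\lfloor sk\rfloor$ and $n:=k^5$. Draw a uniformly random set $O\subseteq\mathcal X$ of size $k$, and define
$$f^O(S):=1-\Big(1-\frac{|S\cap O|}k\Big)\,\psi(|S\setminus O|),\qquad \psi(j):=(1-1/k)^{\min\{j,r\}}.$$
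With $j=|S\setminus O|$, a new item of $O$ contributes $\psi(j)/k$, and any other new item contributes $(1-|S\cap O|/k)(\psi(j)-\psi(j+1))$. Both quantities are non-negative and do not increase as $S$ grows. So $f^O$ is monotone and submodular, and its optimum is $f^O(O)=1$.

Let $f^0(S):=1-(1-1/k)^{|S|}$. Then
$$f^O(S)=f^0(S)\quad\text{whenever } |S|\le r \text{ and } |S\cap O|\le1. \tag{1}$$

Fix the arrival times and the random bits of the algorithm, and run it on $f^0$ until time $t_0:=r-2b$. This run does not depend on $O$. The set held just after each arrival has at most $r$ items. By a union bound, the probability that one of these sets contains two items of $O$ is at most $nk^2(k/n)^2=1/k$. The probability that the run selects an item of $O$ is at most $k^2/n$.

If neither event occurs, then by (1) and induction on the evaluations, the run on $f^O$ is identical until $t_0$. Thus, with probability $1-o(1)$, it selects no item of $O$ before $t_0$.

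All later selections come from the $(1-s)k/b+O(1)$ segments that end at or after $t_0$. Under either definition of segments, the number of items of $O$ in a segment converges in distribution to $\mathrm{Poi}(b)$. At most $b$ of them are selected, so
$$\mathbb E|T\cap O|\le(1-s)g_bk+o(k)=(1-g_b)k+o(k).$$
Since $\psi\ge(1-1/k)^r=e^{-s}-o(1)$, we get $\mathbb E[f^O(T)]\le1-g_be^{-s}+o(1)=U_b+o(1)$. Some fixed $O$ therefore satisfies the same bound. ∎

## 5 The FP algorithm

The algorithm, FP (Falling Price), has a parameter $\gamma\in(0,1)$. This is the fraction of a segment during which it aims to have some quota left. Put
$$\mu:=\frac{1-\gamma}\gamma,\qquad\kappa:=\frac{(1-\gamma)^2}\gamma,\qquad\text{so that}\quad \gamma+\mu\gamma=1,\quad\gamma+\mu=1+\kappa .$$
A second parameter is a small $\varepsilon>0$, with $1/\varepsilon$ an integer. Constants hidden in $O(\cdot)$ may depend on $b$ and $\gamma$, but not on $\varepsilon$.

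Let $\mathcal G:=\{(1+\varepsilon)^j: j\in\mathbb Z\}$. For a *level* $\lambda\in\mathcal G$, the price at phase $\sigma$ is
$$p_\lambda(\sigma):=\frac{\lambda}{\gamma+\mu\sigma}\quad\text{rounded up to }\mathcal G .$$
Set $p_0\equiv0$. The price is constant on each *step* $[y_j,y_{j+1})$ of a partition $0=y_1<\dots<y_{J+1}=1$ that does not depend on $\lambda$. Let $\Delta$ be the length of the shortest step. Set $\Lambda:=\lceil1/(\varepsilon\Delta)\rceil$ and $\delta:=\varepsilon/J$, and let $W\ge3\Lambda/(\varepsilon\delta)^2$ be a fixed multiple of $b$.

Finally, let $\alpha(h):=\mathbb P[\mathrm{Poi}(bh)<b]$. For a non-decreasing step function $N:[0,1)\to\mathbb R_+$, define
$$m(N):=\int_0^1\alpha\Big(\int_0^\sigma N(y)\,dy\Big)\,d\sigma .$$

**Algorithm 1: FP**

Start with $T=\emptyset$, and divide time into *rounds* of length $W/\varepsilon$. In each round:

1. Select nothing during the first $W$ time units, called the *window*. Keep the $2\Lambda W$ largest positive values $f_T(s)$ seen in it, or all of them if there are fewer.
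2. For $v\ge0$, let $\hat N(v)$ be the number of kept values that are at least $v$, divided by $W$.
3. Let $\lambda$ be the smallest element of $\mathcal G\cup\{0\}$ with $m(\hat N\circ p_\lambda)\ge\gamma$.
4. In each remaining segment of the round, add an item $s$ that arrives at phase $\sigma$ to $T$ if $f_T(s)>0$, $f_T(s)\ge p_\lambda(\sigma)$, and fewer than $b$ items have been selected in this segment.

The level in line 3 exists, because $m(\hat N\circ p_\lambda)$ is non-decreasing in $\lambda$, equals $1$ for large $\lambda$, and equals its value at $0$ for small $\lambda$.

Suppose that $\lambda>0$. With $d:=\varepsilon(\gamma+\mu)/\mu$ we have $p_\lambda(\sigma+d)\le p_{\lambda/(1+\varepsilon)}(\sigma)$. The minimality of $\lambda$ then gives
$$m(\hat N\circ p_\lambda)\le d+m(\hat N\circ p_{\lambda/(1+\varepsilon)})\le\gamma+O(\varepsilon). \tag{2}$$

### 5.1 Selecting with a falling price

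We now describe an idealized segment. Let $N$ be a non-decreasing, right-continuous step function on $[0,1)$, with $N(0^-)=0$. For every point $y$ at which $N$ jumps, items of *type* $y$ arrive during $[y,1)$ as an independent Poisson process, with rate $b$ times the jump. The first $b$ arrivals are selected, and a selected item of type $y$ yields $1/(\gamma+\mu y)$. The type represents the first phase at which the item meets the price.

Let $G$ be the total yield. Let $\tau$ be the phase of the $b$-th arrival, or $1$ if there is none. Then $\mathbb E[\tau]=m(N)$.

Call $\gamma$ *feasible* for $b$ if every Poisson variable $X$ satisfies
$$\mathbb E(X-b)_+\cdot\mathbb E(b-X)_+\le b\kappa\,\mathbb E\min\{X,b\}. \tag{3}$$
The following lemma is proved in Appendix A.

**Lemma 5.1.** If $\kappa\ge1/b$, then $\gamma$ is feasible for $b$. In addition, $\gamma=0.63$ is feasible for $b=1$.

The next lemma explains the form of the price. Once the level is tuned, the higher prices early in the segment make up for any unused quota, whatever $N$ is.

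**Lemma 5.2.** Let $\gamma$ be feasible. If $m(N)\le\gamma+\eta(1-\gamma)$ for some $\eta\in[0,1)$, then $\mathbb E[G]\ge b(1-O(\eta))$.

*Proof.* Let
$$H(\sigma):=\int_0^\sigma N,\qquad A(h):=\int_0^h\alpha=\frac{\mathbb E\min\{\mathrm{Poi}(bh),b\}}b .$$
Put $\zeta:=H(1)$ and $a:=A(\zeta)$. Since $m(N)<1$, we have $0<a<\zeta$. The expected number of selected items is $ba$. Let $\bar y$ be the expected sum of their types, divided by $ba$. By Jensen's inequality,
$$\mathbb E[G]\ge \frac{ba}{\gamma+\mu\bar y}. \tag{4}$$

We next bound $\bar y$. An arrival at phase $\sigma$ is selected with probability $\alpha(H(\sigma))$. Also, $\int_{[0,\sigma]}(1-y)\,dN(y)=(1-\sigma)N(\sigma)+H(\sigma)$. Integrating by parts,
$$a(1-\bar y)=\int_0^1\alpha(H)\big[(1-\sigma)N+H\big]d\sigma=\int_0^1\big[A(H)+H\alpha(H)\big]d\sigma .$$
Let $K:=\zeta a/(\zeta-a)$ and $\Phi(h):=hA(h)-K(h-A(h))$. Then $\Phi(0)=\Phi'(0)=\Phi(\zeta)=0$, and
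$$a(1-\bar y)-K(1-m(N))=\int_0^1\Phi'(H(\sigma))\,d\sigma. \tag{5}$$

We claim that $\Phi\ge0$ on $[0,\zeta]$. The function $\alpha$ is the survival function of a Gamma distribution with shape $b\ge1$, so it is log-concave. As $\alpha(0)=1$, we get
$$A(h)\ge h\int_0^1\alpha(h)^u\,du\ge h\sqrt{\alpha(h)}.$$
Therefore $1/A(h)-1/h$ has a non-negative derivative. On $(0,\zeta]$ it is at most its value $1/K$ at $\zeta$, and this is equivalent to the claim.

Let $N_1<\dots<N_\ell$ be the positive values of $N$. Let $H_j$ be the value of $H$ at the point where $N$ reaches $N_j$, so that $H_1=0$, and put $H_{\ell+1}:=\zeta$. The right side of (5) equals
$$\sum_{j=1}^\ell\frac{\Phi(H_{j+1})-\Phi(H_j)}{N_j}=\sum_{j=2}^\ell\Phi(H_j)\Big(\frac1{N_{j-1}}-\frac1{N_j}\Big)\ge0 .$$
Hence $1-\bar y\ge(1-\eta)(1-\gamma)\zeta/(\zeta-a)$.

Condition (3) says that $(\zeta-a)(1-a)\le\kappa a$. It follows that
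$$\mu(1-\bar y)\ge(1-\eta)\Big(\kappa+\frac{\kappa a}{\zeta-a}\Big)\ge(1-\eta)(1+\kappa-a).$$
Since $\gamma+\mu=1+\kappa$, we obtain $\gamma+\mu\bar y\le a+\eta(1+\kappa)$. By (4), $\mathbb E[G]\ge b\,(1-\eta(1+\kappa)/\gamma)$. ∎

## 6 Analysis

This section proves Theorem 3.2. Section 6.1 shows that most segments behave like the idealized one. Section 6.2 turns this into a general bound on the value of the solution, and Section 6.3 supplies the constants.

Throughout, $\gamma$ is feasible, $\varepsilon$ is small, and $k$ is large in terms of $b,\gamma,\varepsilon$. All bounds are uniform in $n$ and $f$. We write $T_t$ for the set selected before time $t$, and $F(t):=\mathbb E[f(T_t)]$.

### 6.1 The behavior of a single segment

A segment is *active* if it lies outside the windows and its round ends by time $(1-\varepsilon)k$. All but an $O(\varepsilon)$ fraction of the segments are active.

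Let $C_t(v)$ count the items that have not arrived before $t$ and whose marginal contribution to $T_t$ is positive and at least $v$. Given the past, such items arrive at rate $N_t(v):=C_t(v)/(k-t)$. By submodularity, $C_t(v)$ never increases with $t$.

A round that starts at $t_0$ is *accurate* if $|\hat N(v)-\min\{2\Lambda,N_{t_0}(v)\}|\le\delta$ for all $v\ge0$. It *breaks* once $\min\{C_t(v),2\Lambda k\}$ has dropped by more than $\delta\varepsilon k$ within the round, for some $v\in\mathcal G$ with $v\ge\varepsilon F^*/((\gamma+\mu)k)$.

**Lemma 6.1.** Consider the rounds that end by time $(1-\varepsilon)k$. Each is accurate with probability at least $1-\varepsilon^2$, and in every run only $o(k)$ of them break. At every time $t$ in an accurate round:

1. $N_t(v)\le\hat N(v)+2\delta$ for every $v$ with $\hat N(v)<\Lambda$.
2. If $\lambda\ge\varepsilon F^*/k$ and the round has not yet broken, then $N_t(v)\ge\hat N(v)-2\delta$ for every price $v$ of the round.

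*Proof.* At time $t_0$, sort the remaining items of positive marginal contribution in decreasing order of this contribution. Each falls in the window independently with probability $W/(k-t_0)$, and $T$ does not change during the window. Let $S_j$ count how many of the first $j$ fall in it. By Kolmogorov's inequality, with probability at least $1-3\Lambda/(W\delta^2)\ge1-\varepsilon^2$,
$$\Big|\frac{S_j}W-\frac j{k-t_0}\Big|\le\delta\quad\text{for all } j\le3\Lambda(k-t_0).$$
This gives the required estimate when $N_{t_0}(v)\le3\Lambda$, and it gives $\hat N(v)=2\Lambda$ otherwise.

No marginal contribution exceeds $F^*$. Thus, for fixed $\varepsilon$, the number of values $v$ that can cause a break is logarithmic in $k$. Each of them causes at most $2\Lambda/(\delta\varepsilon)$ breaks.

Part 1 holds because $N_t(v)\le(1+o(1))N_{t_0}(v)$ during the round. For part 2, use $k-t_0\ge\varepsilon k$ to get $N_t(v)\ge C_t(v)/(k-t_0)\ge\min\{2\Lambda,N_{t_0}(v)\}-\delta$. ∎

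For an active segment $I$, let $\mathcal F_I$ be the history before $I$, and let $\lambda_I$ be its level. Let $\tau_I$ be the phase at which its quota runs out, or $1$ if it does not. Let $G_I$ be the sum of the marginal contributions of the items selected in $I$, each truncated at $\lambda_I/\gamma$. Finally, let $\beta_I$ be the probability, given $\mathcal F_I$, that the round of $I$ breaks. By Lemma 6.1, $\sum_I\mathbb E[\beta_I]=o(k)$.

**Lemma 6.2.** Let $I$ be an active segment in an accurate round. Then
$$\mathbb E[\tau_I\mid\mathcal F_I]\ge\gamma-O(\varepsilon). \tag{6}$$
If in addition $\lambda_I\ge\varepsilon F^*/k$, then
$$\mathbb E[G_I\mid\mathcal F_I]\ge b\lambda_I\,(1-O(\varepsilon+\beta_I)). \tag{7}$$

*Proof.* Condition on $\mathcal F_I$ and write $\lambda=\lambda_I$. We compare the arrivals in $I$ that have a positive contribution and meet the price with the idealized segment for $N=\hat N\circ p_\lambda$. The type of a real item is the first phase at which the price is at most its marginal contribution on arrival. A selected item of type $y$ adds at least $\lambda/(\gamma+\mu y)$ to $G_I$.

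We use the standard coupling by thinning. Under it, points that belong to one process but not to the other occur at a rate equal to the excess of its rate over the other's. Let $y^*$ be the start of the first step on which $N\ge\Lambda$, or $1$ if there is none.

Before $y^*$, the real rate per unit of phase exceeds the ideal rate by at most $2b\delta$, by Lemma 6.1. So $\tau_I\ge\min\{\tau,y^*\}$, except with probability $2b\delta$. From $y^*$ on, ideal items arrive at rate at least $b\Lambda$, so
$$\mathbb E(\tau-y^*)_+\le\mathbb P[\tau>y^*]/\Lambda\le\varepsilon. \tag{8}$$
Since $\mathbb E[\tau]\ge\gamma$, this proves (6).

For (7), couple each type separately. Before $y^*$, and until the round breaks, the two rates of each type differ by at most $4b\delta$. So the two processes agree before $y^*$, except with probability $4Jb\delta+\beta_I$.

Suppose that $y^*<1$. On the step that starts at $y^*$, the real rate is at least $b\Lambda/2$ until a break. By Markov's inequality, any remaining quota is used within this step, except with probability $2/(\Lambda\Delta)+\beta_I$. Each such selection adds at least $\lambda/(\gamma+\mu y^*)$ to $G_I$.

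After $y^*$, an ideal selection yields more than $1/(\gamma+\mu y^*)$ only if its type is less than $y^*$. Such items arrive at rate $bN'$, where $N'$ is the value of $N$ just before $y^*$. If $N'>0$, then Markov's inequality gives $\mathbb P[\tau>y^*]\le\alpha(N'\Delta)\le1/(N'\Delta)$. By (8), the expected number of these selections is $bN'\,\mathbb E(\tau-y^*)_+\le b/(\Lambda\Delta)\le b\varepsilon$.

Every ideal selection yields at most $1/\gamma$. Hence, whether or not $y^*<1$,
$$\mathbb E[G_I\mid\mathcal F_I]\ge\lambda\big(\mathbb E[G]-O(\varepsilon+\beta_I)\big).$$
Now (7) follows from (2) and Lemma 5.2. ∎

### 6.2 A bound on the value of the solution

Order OPT arbitrarily, and let $P_o$ be the set of items that precede $o$ in this order. Put $\omega_o:=f_{P_o}(o)$, so that $\sum_o\omega_o=F^*$. Items with $\omega_o=0$ are omitted from all sums below.

A superscript $o$ refers to the run in which $o$ is deleted and all other arrival times are unchanged. This run is independent of the arrival time of $o$, and (6) applies to it as well. The *credit* of $o$ is
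$$w_o(t):=f_{T^o_t\cup P_o}(o).$$
It is non-increasing in $t$, and it is at most both $\omega_o$ and $f_{T^o_t}(o)$.

Consider an active segment $I$. Let $w$ be the credit of $o$ at its start, and let $\lambda=\lambda^o_I$. Define
$$q_{o,I}:=\min\{\gamma,\ (1-\lambda/w)_+/\mu\},$$
with $q_{o,I}:=0$ if $w=0$. If $q_{o,I}>0$, then $\gamma-q_{o,I}$ is the first phase at which the unrounded price is at most $w$. So $q_{o,I}$ is roughly a lower bound on the chance that $o$ is selected if it arrives in $I$. Checking the cases $w\le\lambda$, $\lambda<w<\lambda/\gamma$ and $w\ge\lambda/\gamma$ gives
$$w(1-\mu q_{o,I})=\min\{w,\lambda\}+(\gamma w-\lambda)_+. \tag{9}$$

Let $q_o(t):=q_{o,I}$ for $t$ in an active segment $I$, and $q_o(t):=0$ elsewhere. Let $Q_o(t):=\frac1k\int_0^tq_o$. The next two lemmas show that a large $q_o$ lowers our bound on the immediate gain, but also lowers the value that is still missing.

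**Lemma 6.3.** For every $t\in[0,k]$,
$$F^*-F(t)\le\sum_o\mathbb E[(1-Q_o(t))\,w_o(t)]+O(\varepsilon)F^*.$$

*Proof.* By telescoping and monotonicity, $F^*-f(T_t)\le\sum_of_{T_t\cup P_o}(o)$. Fix $o$ and the other arrival times, and let $x_o(t)$ be the probability that $o$ is selected before $t$. If it is selected, its term is $0$. With probability $O(\varepsilon)$ it arrives in a window, and then its term is at most $\omega_o$. In all other cases $o$ has no effect on the run before $t$, and its term is $w_o(t)$. So the expected term is at most $(1-x_o(t))w_o(t)+O(\varepsilon)\omega_o$.

It remains to show that $\mathbb E[(Q_o(t)-x_o(t))_+\,w_o(t)]=O(\varepsilon)\omega_o$. Outcomes with $w_o(t)<\varepsilon\omega_o$ contribute at most $\varepsilon\omega_o$.

In any other outcome, the credit drops by a factor of more than $1+\varepsilon$ in at most $\log_{1+\varepsilon}(1/\varepsilon)$ of the segments that end by $t$. Let $I$ be any other active segment that ends by $t$, with $q_{o,I}>0$. Then $o$ would be selected at every phase of $I$ between $\gamma-q_{o,I}+O(\varepsilon)$ and $\tau^o_I$. Therefore
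$$Q_o(t)-x_o(t)\le O(\varepsilon)+\frac bk\sum_I\mathbf 1[q_{o,I}>0]\,(\gamma-\tau^o_I),$$
where the sum is over all active segments that end by $t$.

The indicator is determined by $\mathcal F_I^o$. By (6), the conditional mean of each summand is at most $O(\varepsilon)$ in an accurate round. It is at most $1$ in an inaccurate round, an event of probability at most $\varepsilon^2$. The deviations from the conditional means are bounded martingale differences, so their sum has expected absolute value $O(\sqrt k)$. The positive part of the right side thus has expectation $O(\varepsilon)$. ∎

**Lemma 6.4.** There are numbers $\xi_I\ge0$ with $\sum_I\xi_I=O(\varepsilon)F^*$, such that on each segment $I$ the function $F$ increases by at least
$$\frac1k\sum_o\mathbb E\int_Iw_o(t)\,(1-\mu q_o(t))\,dt-\xi_I .$$

*Proof.* For inactive segments take $\xi_I=bF^*/k$. Let $I$ be an active segment that starts at $t$. The gain in $I$ is $G_I$ plus the *surplus*, which is the total amount removed by the truncation at $\lambda_I/\gamma$. These two parts pay for the two terms of (9).

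Let $R$ be the set of items of OPT that have not arrived before $t$, and let
$$Y:=\frac1{k-t}\sum_{o\in R}\min\{\omega_o,\lambda_I\}.$$
The event $o\in R$ has probability $(k-t)/k$ and is independent of $\lambda^o_I$. On this event, $\lambda_I=\lambda_I^o$. Hence
$$\mathbb E[Y]=\frac1k\sum_o\mathbb E\min\{\omega_o,\lambda^o_I\}\le\frac{F^*}k .$$
Moreover, $Y\le F^*/(\varepsilon k)$ always.

By Lemma 6.1 and Chebyshev's inequality, with probability at least $1-2\varepsilon^2$ the round is accurate and $|R|\le(1+\varepsilon)(k-t)$. In this case $Y\le(1+\varepsilon)\lambda_I$, so either $Y\le2\varepsilon F^*/k$ or (7) applies. Since $G_I\ge0$, we obtain
$$\mathbb E[G_I]\ge\frac bk\sum_o\mathbb E\min\{w_o(t),\lambda^o_I\}-O\Big(\varepsilon+\frac{\mathbb E[\beta_I]}\varepsilon\Big)\frac{F^*}k. \tag{10}$$

For the surplus, fix $o$ and the other arrival times, and let $d_{o,I}:=w_o(t)-w_o(t+b)$. With probability $b\tau^o_I/k$, item $o$ arrives in $I$ while some quota remains. All prices are at most $(1+\varepsilon)\lambda^o_I/\gamma$, so it then adds at least
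$$(w_o(t)-\lambda^o_I/\gamma)_+-d_{o,I}-\varepsilon\omega_o$$
to the surplus. By (6) and Lemma 6.1, the expected surplus is at least
$$\frac bk\sum_o\Big(\mathbb E(\gamma w_o(t)-\lambda^o_I)_+-\mathbb E[d_{o,I}]-O(\varepsilon)\omega_o\Big). \tag{11}$$

Add (10) and (11), and use (9) and the monotonicity of $w_o$. The errors sum to $O(\varepsilon)F^*$, because $\sum_I\mathbb E[\beta_I]=o(k)$ and $\sum_Id_{o,I}\le\omega_o$. ∎

We combine the two lemmas with a weight that grows over time. Call a non-decreasing Lipschitz function $c:[0,1]\to\mathbb R$ *admissible* if $c(0)=1$ and
$$c(u)\le1+\int_0^u\min\{c(t),\gamma c(u)\}\,dt\qquad\text{for all }u\in[0,1]. \tag{12}$$

**Theorem 6.5.** Let $\gamma$ be feasible and $c$ admissible. For all large enough $k$, the competitive ratio of FP is at least $1-1/c(1)-O(\varepsilon)$, where the hidden constant may also depend on $c$.

*Proof.* Rescale time to $[0,1]$, so that $Q_o'=q_o$. Weighting each segment in Lemma 6.4 by the value of $c$ at its start gives
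$$\int_0^1c\,dF\ge\sum_o\mathbb E\int_0^1c\,w_o(1-\mu q_o)\,dt-O(\varepsilon)F^*.$$
Multiply Lemma 6.3 by $c'(t)$ and integrate. Since $c(1)F(1)=\int c'F\,dt+\int c\,dF$, we get
$$c(1)F(1)\ge(c(1)-1)F^*+\sum_o\mathbb E\int_0^1w_o\,\phi_o\,dt-O(\varepsilon)F^*,$$
where $\phi_o:=c\,(1-\mu q_o)-c'(1-Q_o)$.

Integrating by parts, and using $1+\mu=1/\gamma$, we have for every $u$
$$\int_0^u\phi_o\,dt=1-c(u)+\int_0^u\Big[\Big(1-\frac{q_o(t)}\gamma\Big)c(t)+\frac{q_o(t)}\gamma\cdot\gamma c(u)\Big]dt .$$
As $0\le q_o\le\gamma$, the integrand is at least $\min\{c(t),\gamma c(u)\}$. So $\int_0^u\phi_o\ge0$ by (12). The credit $w_o$ is non-negative and non-increasing, so it is a non-negative mixture of indicators of intervals $[0,u)$, up to a null set. Hence $\int_0^1w_o\phi_o\ge0$ in every outcome, and the theorem follows. ∎

### 6.3 The competitive ratio of FP

*Proof of Theorem 3.2.* FP holds only $T$ and the current item, so it is lean. It evaluates $f_T(s)$ once per item, and the number of values that it keeps depends only on $b,\gamma,\varepsilon$. It suffices to find a feasible $\gamma$ and an admissible $c$ with $1-1/c(1)>L_b$, and then to fix a small enough $\varepsilon$.

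*The case $b=1$.* Take $\gamma=0.63$. For $u\le\mu$, let $c(u):=1/(1-\gamma u)$. In this range $\gamma c(u)\le1$, so the right side of (12) is $1+\gamma u\,c(u)=c(u)$.

For $u\in[\mu,1]$, let $c(u):=1/(\gamma z)$, where $z\in[\gamma,1]$ solves
$$\gamma u=2-z(1+\gamma-\ln z). \tag{13}$$
The right side of (13) has derivative $\ln z-\gamma\le-\gamma$. It equals $\gamma\mu$ at $z=1$ and exceeds $\gamma$ at $z=\gamma$. So $c$ is well defined, increasing and Lipschitz.

Let $s:=(1-z)/\gamma\le\mu$. Then $c(s)=1/z=\gamma c(u)$. By (13), the right side of (12) is
$$1+\int_0^s\frac{dt}{1-\gamma t}+\frac{u-s}z=1-\frac{\ln z}\gamma+\frac{1-\gamma z+z\ln z}{\gamma z}=c(u).$$
Thus $c$ is admissible. At $z=0.68$, the right side of (13) is $0.6293\ldots<\gamma$. Hence $u=1$ corresponds to some $z<0.68$, and
$$1-1/c(1)>1-0.63\cdot0.68=0.5716 .$$

*The case $b\ge2$.* Choose $\gamma$ so that $\kappa=1/b$. Let $\theta:=\gamma(1-\ln\gamma)\le1$ and $c(t):=\max\{1,\theta e^{\theta t}\}$. Condition (12) is trivial when $c(u)=1$. Otherwise its right side is at least
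$$\int_{-\infty}^u\min\{\theta e^{\theta t},\gamma c(u)\}\,dt=\frac{\gamma c(u)(1-\ln\gamma)}\theta=c(u).$$

By Taylor's theorem, $x:=1-\theta\le(1-\gamma)^2/(2\gamma)=1/(2b)$. By convexity, $e^x/(1-x)\le1+5x$ on $[0,1/2]$. Therefore
$$\frac1{c(1)}\le\frac{e^{x-1}}{1-x}\le\frac1e+\frac5{2eb}<\frac1e+\frac1b .\qquad∎$$

## 7 Conclusion

For large $k$, the guarantee of Hess and Sabato can be nearly tripled within their framework, from 0.1933 to 0.571, and no lean algorithm in that framework exceeds 0.584. A quota of $b$ selections per segment costs lean algorithms $\Theta(1/b)$.

Three questions remain. First, we have not determined the exact constant for $b=1$. Second, our guarantee needs $k\ge k_0$ for a large constant $k_0$, whereas that of CSS holds for every $k\ge2$, and we do not know the best ratio for small $k$. Third, Theorem 3.1 relies on leanness, since an algorithm that stores $r$ ordinary items early in our instance can recognize the hidden ones. We do not know whether storing more rejected items allows a ratio of $1-1/e$ with one selection per segment.

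## A Deferred proof

*Proof of Lemma 5.1.* Let $X=\mathrm{Poi}(z)$ and $M:=\min\{X,b\}=b-(b-X)_+$. Since $X=M+(X-b)_+$ and $(X-b)_+(b-X)_+=0$,
$$\mathrm{Cov}(X,M)=\mathrm{Var}(M)+\mathbb E(X-b)_+\cdot\mathbb E(b-X)_+ .$$
The Poisson identity $\mathbb E[Xh(X)]=z\,\mathbb E[h(X+1)]$ gives
$$\mathrm{Cov}(X,M)=z\,\mathbb P[X<b]=\mathbb E\big[X\,\mathbf 1[X\le b]\big]\le\mathbb E[M].$$
This proves (3) when $b\kappa\ge1$.

For $b=1$, condition (3) reads $z-1+e^{-z}\le\kappa(e^z-1)$. Let $p:=0.319$. For $\gamma=0.63$ we have $\kappa>0.2173>p(1-p)$. So it suffices to show that
$$D(z):=p(1-p)(e^z-1)+1-e^{-z}-z$$
is non-negative for $z\ge0$. We have $D(0)=0$ and $D'(z)=e^{-z}(pe^z-1)((1-p)e^z-1)$. Thus $D$ increases, then decreases, and then increases again, with its only interior local minimum at $e^z=1/p$. Its value there is
$$(1-p)^2+(1-p)+\ln p>1.1447-1.1426>0 .\qquad∎$$
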